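# Clustering Dynamic Graphs with Coarse or Missing Time Stamps

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a dynamic stochastic block model on $n$ nodes in which edges form with probability of order $\alpha$ per step and nodes leave their clusters at cluster-specific rates of order $\varepsilon$. For $\alpha\asymp\varepsilon\asymp\log n/n$, Yao and Joe-Wong obtain almost exact recovery of the current clusters, with stated error $O(n^{-1/4}/\log n)$, by discounting each edge according to its age and the true clusters of its endpoints. We show that neither piece of information is needed. Suppose that edges are dated only to within windows of $W$ steps. In the same regime, a polynomial-time algorithm has error $O(\sqrt W\log n/n)$ for $1\le W=O(n/\log n)$, and this rate is optimal once $W$ exceeds a constant. For all $\alpha=O(\varepsilon)$ and all $W$, almost exact recovery is possible if and only if $n\alpha\gg\varepsilon+\varepsilon^2W$. The results cover the case in which only the accumulated graph is observed. The initial and final clusterings are then recovered as an unordered pair.

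**Keywords:** Dynamic Graphs, Stochastic Block Model, Temporal Aggregation, Almost Exact Recovery

## 1 Introduction

The communities of a social network change as its members move between them. An old edge is therefore evidence about where two nodes used to be, and it may mislead an algorithm that wants to know where they are now.

The usual remedy is a decay rate, which gives old edges less weight. Yao and Joe-Wong (2021) study it in a model where each cluster has its own turnover. When edge and switching probabilities are of order $\log n/n$, they argue that spectral clustering of the accumulated graph achieves only partial recovery after about $n/\log n$ steps. Their main result, Proposition 3 of that paper, states that cluster-specific decay restores almost exact recovery, with error $O(n^{-1/4}/\log n)$. Their calculation substitutes a spectral norm where its square is available; keeping the square gives $O(n^{-1/2})$.

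The weights in that result depend on the true memberships and on the exact age of each edge. Memberships are unknown, and ages are often recorded coarsely, as in co-authorship data dated by year. If a constant fraction of the nodes move within one recording window, reweighting whole windows cannot separate current edges from outdated ones.

Our starting point is that *nodes that move exactly once can serve as clocks*. Consider the nodes that moved from cluster $a$ to cluster $b$ a short time ago. Comparing a target node's edges to them with its edges to permanent members of $a$ cancels the distant past and isolates the target's recent history. These clock nodes can be found without any time stamps, because they lie along curves in a suitable spectral embedding.

We prove the following.

- An **optimal error rate in polynomial time**, without membership information. In the regime above, it is $O(\log n/n)$ with exact time stamps. It is $\Theta(\sqrt{\log n/n})$ from the accumulated graph alone, at the horizon where static spectral clustering fails.
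- A **lower bound for all estimators**, which determines the cost of coarse time stamps.
- A **necessary and sufficient condition for almost exact recovery** at every time resolution. It has no logarithmic slack, and it allows each node to switch an unbounded number of times within one window.

## 2 Related Work

**Theoretical analyses of decay.** Pensky and Zhang (2019) and Keriven and Vaiter (2020) analyze spectral clustering of time-smoothed adjacency matrices, building on Lei and Rinaldo (2015). Put $d=n\alpha/\varepsilon$. When $n\alpha\varepsilon\le1$, Keriven and Vaiter obtain error $O(d^{-1/2})$ if $d\gtrsim\log^2n$ and, for Markov memberships, $\varepsilon\gtrsim\sqrt{\log n/n}$. With exact time stamps, our bound in that range is $O(\log n/d+\varepsilon)$, and consistency needs only $d\to\infty$. Lin and Lei (2024) allow more general, time-varying connectivity. Ghasemian et al. (2016) predict a threshold for the weaker goal of beating a random guess. All of these works observe individual snapshots.

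**Slowly switching hidden chains.** For a single chain, the online error is of order $(\log d)/d$, where $d$ is the information gathered between switches (Khasminskii and Zeitouni 1996). Kaddouri and Ndaoud (2026) give sharp rates and recovery thresholds for Gaussian observations. Our results for $W=1$ are graph counterparts of these. The dependence on $W$ is the new phenomenon.

**Aggregated graphs.** Han, Xu and Airoldi (2015) aggregate layers with fixed memberships, and Taylor, Caceres and Mucha (2017) study time binning for the detection of small communities. We know of no earlier guarantee for recovering memberships at one instant from a window in which a constant fraction of them change.

**Techniques.** Using groups of nearby nodes as probes of a latent geometry appears in Huang, Jiradilok and Mossel (2024). A spectral step followed by node-wise tests is standard (Gao et al. 2017), and our scan over scales is in the spirit of Lepski (1991). Lemma 5 is a Markov-chain analogue of the theorem of Friedgut, Kalai and Naor (2002) and its extension to independent summands by Rubinstein and Safra (2015).

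## 3 Model

### 3.1 Dynamic Stochastic Block Model

Fix $K\ge2$ and $\tau\in(0,1)$. Node $i\in[n]$ has membership $z_i(t)\in[K]$ at time $t=1,\dots,T$. The memberships are independent Markov chains with initial law $p$ and transition matrix $H$. Let $\varepsilon_k=1-H_{kk}$ and $\varepsilon=\max_k\varepsilon_k$. Given the memberships, the edges $A_t(i,j)$, $i<j$, are independent Bernoulli variables, with mean $\alpha$ if $z_i(t)=z_j(t)$ and mean $\tau\alpha$ otherwise.

We let $n\to\infty$ and assume, for a fixed and arbitrarily small $\kappa\in(0,1)$, that
$$\varepsilon\to0,\qquad \alpha\le\tfrac12,\qquad p_k\ge\kappa,\qquad H_{kl}\ge\kappa\varepsilon\ \ (k\ne l),\qquad \varepsilon T\ge\kappa .$$
Yao and Joe-Wong take $H_{kl}=\varepsilon_k/(K-1)$. Our estimators know $K,\tau,\kappa,\alpha,\varepsilon$, but not $p$ or $H$. Positive constants $c,C$ depend only on $K,\tau,\kappa$.

### 3.2 Coarse Time Stamps

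Time is divided into windows of $W$ steps, where $W$ is known and divides $T$. For each window $I$ we observe only $A^I=\sum_{t\in I}A_t$. Thus $W=1$ gives exact time stamps and $W=T$ gives none. Define
$$d=\frac{n\alpha}{\varepsilon},\qquad w=\varepsilon W,\qquad r=\frac{\log n}{d}+\sqrt{\frac{w\log n}{d}}. \tag{1}$$
Up to constants, $d$ counts the edges a node forms between switches, and $w$ counts its switches per window.

**Definition 1 (Relative Error).** For labelings $\hat z,z\in[K]^n$, let $E(\hat z,z)=\min_\pi n^{-1}\#\{i:\pi(\hat z_i)\ne z_i\}$, where $\pi$ ranges over permutations of $[K]$.

**Definition 2 (Almost Exact Recovery).** If $T\ge2W$, the *risk* of an estimator is $\mathbb E\,E(\hat z,z(T))$. If $T=W$, the estimator returns two labelings and is charged for the better one. Almost exact recovery means that the risk tends to zero.

Two candidates are unavoidable when $T=W$. For a stationary reversible chain, exchanging $z(1)$ and $z(T)$ preserves their joint law with the accumulated graph. Our two candidates estimate both of these labelings.

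## 4 Clustering without Decay Rates

### 4.1 The Cost of Coarse Time Stamps

A recent switch is hard to detect, and it becomes harder when its edges are pooled with the rest of a window.

**Proposition 1 (Lower Bound).** *For every $h\in[\varepsilon,\kappa/2]$, every estimator, even one allowed two candidates, has risk at least*
$$c\min\big\{h,\ \exp\big(-Cdh\min(1,h/w)\big)\big\}-C/n .$$
*In particular, the risk is at least $cr$ whenever $C(\varepsilon+1/n)\le r\le n^{-\kappa}$.*

### 4.2 Nodes as Clocks

The expected value of $A^I(i,j)$, given the memberships, is an affine function of the time that $i$ and $j$ spend in different clusters. This time is a metric on membership paths. Constant paths are atoms of the path distribution, and paths with one jump form arcs joining the atoms. Small balls away from the atoms and arcs have much less mass. The following algorithm exploits this geometry; Appendix C specifies each step.

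> **Algorithm 1: Clustering with clock nodes**
>
> 1. Set aside node sets $V_1,V_2$. The other nodes are targets.
> 2. Embed $V_2$ spectrally using its edges to $V_1$, so that squared distances approximate the path metric.
> 3. Find the atoms and arcs by counting points in small balls.
> 4. Cut the arcs into reference groups whose jumps have geometrically increasing ages.
> 5. Label each target by comparing its edge counts to these groups, scanning from the finest scale.
> 6. Repeat with new $V_1,V_2$ and align the results.

For very short windows, ordinary spectral clustering replaces steps 2–4.

### 4.3 Bounding the Relative Error

**Proposition 2 (Optimal Error Rate).** *If $w\le1/\kappa$, Algorithm 1 runs in polynomial time and has risk at most*
$$C\left(\frac{\log n}{d}+\sqrt{\frac{w\log n}{d}}+\varepsilon^2+\frac{\log n}{n}\right).$$
*If also $C(\varepsilon+\log n/n)\le r\le n^{-\kappa}$, the optimal risk is therefore of order $r$.*

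When $w\to\infty$, nodes with at most one jump become rare and may be absent altogether. A different estimator still succeeds.

**Proposition 3 (Threshold for Almost Exact Recovery).** *Suppose that $\alpha=O(\varepsilon)$ or that $w=o(n)$. Almost exact recovery is possible if and only if*
$$\frac{n\alpha}{\varepsilon+\varepsilon^2W}\longrightarrow\infty .$$

The proofs are in the appendices. For $\alpha\asymp\varepsilon\asymp\log n/n$, the results read as follows.

| Time resolution | Optimal risk |
|---|---|
| $W=1$ | $O(\log n/n)$ |
| $C\le W=O(n/\log n)$ | $\Theta(\sqrt W\log n/n)$ |
| $W=T\asymp n/\log n$ | $\Theta(\sqrt{\log n/n})$ |
| arbitrary $W$ | $o(1)$ if and only if $W=o(n^2/\log n)$ |

The first row is the setting of Yao and Joe-Wong. It falls under the "fine" case of Appendix C, whose proof needs only $\varepsilon_k=O(\log n/n)$, current cluster sizes of order $n$, and $T$ larger than a constant. Our assumptions of comparable switching rates and a long horizon are thus not needed for that comparison.

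## 5 Conclusion

An accumulated graph retains enough information about the order of events to identify the clusters at its two ends. We determined when almost exact recovery survives the coarsening of time stamps. We also found the optimal error, up to constants, when a window contains a bounded expected number of switches per node. For $w\to\infty$ our estimator uses exhaustive search, and we have neither an efficient algorithm nor a matching rate. Those questions, and adaptation to unknown $\alpha,\tau,\varepsilon$, remain open.

## Appendix A: Notation and Standard Bounds

**The chain.** From any starting law, the probability $u_t$ of a given state satisfies $u_{t+1}\ge(1-\varepsilon)u_t+\kappa\varepsilon(1-u_t)$. Hence, for all states $k,l$,
$$\mathbb P(z_i(t)=k)\ge\kappa/2,\qquad (H^m)_{kl}\ge c\min(1,\varepsilon m). \tag{2}$$
Jumps at $m$ prescribed steps have probability at most $\varepsilon^m$.

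If $\varepsilon|t-t'|$ is bounded below, (2) and Hoeffding's inequality show that $E(z(t),z(t'))$ is bounded below, except with probability exponentially small in $n$. The same holds on any fixed fifth of the nodes. We call such labelings *separated*.

**Paths.** An interval $I$ of steps has *length* $|I|=\varepsilon\,\#I$. We view a path on $I$ as a step function $x(s)$ of the *age* $s\in(0,|I|]$, with the last step occupying $(0,\varepsilon]$. Write $N(x)$ for its number of jumps, $x_i$ for the path of node $i$, $N_i=N(x_i)$, and $\mathbf a$ for the constant path in state $a$.

Let $\rho(x,y)$ be the measure of $\{s:x(s)\ne y(s)\}$. Identifying $x$ with $s\mapsto e_{x(s)}$ in $L^2((0,|I|];\mathbb R^K)$ gives
$$\langle x,y\rangle=|I|-\rho(x,y),\qquad \|x-y\|^2=2\rho(x,y).$$

**Normalized counts.** For a union $I$ of consecutive windows, put
$$Y_{ij}=\frac{\varepsilon}{(1-\tau)\alpha}\big(A^I(i,j)-\tau\alpha\,\#I\big)\quad(i\neq j),\qquad Y_{ii}=|I|.$$
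Given the paths, $Y_{ij}$ has mean $g_{ij}=\langle x_i,x_j\rangle$. The noise $Y_{ij}-g_{ij}$ is a sum of independent centered terms with
$$\text{each term at most }Cn/d\text{ in size},\qquad\text{total variance at most }Cn|I|/d. \tag{3}$$
We write $Y(i,R)$ and $Y(R,R')$ for averages of entries over node sets.

We use the matrix Bernstein inequality (Tropp 2012), including its scalar and vector cases. Let $Z_k$ be independent centered matrices with at most $n$ rows and columns. Suppose that $\|Z_k\|\le b$ and that $\|\sum\mathbb EZ_kZ_k^\top\|$ and $\|\sum\mathbb EZ_k^\top Z_k\|$ are at most $v$. Then $\|\sum Z_k\|\le C(\sqrt{v\log n}+b\log n)$ with probability at least $1-n^{-10}$.

**Selecting the final end.** Suppose that $T\ge2W$, that $w$ is bounded below, and that we can estimate the unordered pair of labelings at the ends of an interval. Do so for the last window and for the union of the last two. Return the candidate from the first pair that is closest to a candidate from the second.

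The three true labelings involved are separated, and only $z(T)$ is shared. The choice is therefore correct unless some estimation error exceeds a constant. By Markov's inequality, selection increases the expected error by at most a constant factor and an exponentially small term.

## Appendix B: Proof of Proposition 1

Fix a node $i$ and states $k\ne k'$, and reveal all other paths. Edges not incident to $i$ then carry no information about $i$. We bound the error of any test of whether $z_i(T)=k$.

Let $q=\lfloor h/\varepsilon\rfloor\le T/2$, and let $\mu$ be the law of a full path. The paths $x$ that equal $k$ on the last $q+1$ steps have total mass at least $c$. For $1\le u\le q$, let $x^u$ be $x$ with its last $u$ states replaced by $k'$. These paths are all distinct, and $\mu(x^u)\ge ch\,\mu(x)/q$. Let $P_x$ be the law of the observations when node $i$ follows $x$. We claim that
$$\mathrm{KL}(P_{x^u}\|P_x)\le\Delta:=Cdh\min(1,h/w). \tag{4}$$

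If $u\ge W$, then $h\ge w$, and revealing all snapshots gives the bound $Cn\alpha u\le Cdh$.

If $u<W$, consider the last-window count between $i$ and one other node. At most $u$ of its Bernoulli summands have different means under the two laws. Among the first $W-u$ summands, at least half share a mean $\beta\in\{\alpha,\tau\alpha\}$. Let $\beta'$ be the other value. Group each differing summand with its own $M=\lfloor(W-u)/(2u)\rfloor$ summands of mean $\beta$, and note that $M+1\ge W/(4u)$.

Under one law, the group sum $S$ is $\mathrm{Bin}(M+1,\beta)$. Under the other, it has relative density
$$\frac S{M+1}\,\frac{\beta'}\beta+\Big(1-\frac S{M+1}\Big)\frac{1-\beta'}{1-\beta}.$$
This density is at least $\min(\tau,1/2)$, and its variance is $(\beta'-\beta)^2/((M+1)\beta(1-\beta))\le C\alpha u/W$. The $\chi^2$ and KL divergences in both directions are therefore at most $C\alpha u/W$. Summing over groups and nodes and applying data processing gives $Cn\alpha u^2/W\le\Delta$. This proves (4).

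Let $B$ be the event that the test answers "not $k$". If $P_{x^u}(B)\ge1/2$, data processing gives $P_x(B)\ge e^{-2\Delta}/4$. The test thus errs with probability at least
$$\sum_x\frac{\mu(x)}q\sum_{u=1}^q\big[P_x(B)+ch\,P_{x^u}(B^c)\big]\ge c\min(h,e^{-2\Delta}).$$

Now take two candidate labelings, the better of which makes $m$ errors. For each $i$, select the candidate with fewer errors on the nodes other than $i$, after its best permutation. Any selected candidate has at most $m+1$ errors. For $j\ne i$, guess that $z_i(T)=z_j(T)$ exactly when this candidate puts $i$ and $j$ together.

Each guess is a test of the kind just considered, and at most $4n(m+1)$ guesses are wrong. Hence $4n(\mathbb Em+1)\ge cn(n-1)\min(h,e^{-2\Delta})$, which is the first claim.

For the second, take $h=c_0r$ with $c_0\le1/2$. Then $dh\min(1,h/w)\le2c_0\log n$. For small $c_0$, the exponential term is at least $n^{-\kappa}\ge r$. ∎

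## Appendix C: Proof of Proposition 2

### C.1 Preliminaries

Let $L$ be a sufficiently large constant. Here $c,C$ do not depend on $L$, while constants in $O(\cdot)$ may. "With high probability" means with probability $1-O(n^{-2})$. We may assume that $r+\varepsilon^2+\log n/n$ is below a small constant depending on $L$, since otherwise the claim is trivial.

Deleting edges independently gives the same model with smaller $\alpha$. We may therefore assume $r\ge32\varepsilon^2+2\log n/n$. If $w<L^2\log n/d$, merge windows backward from $T$ until $w$ lies between this value and twice this value. The second term in (1) now dominates, and we redefine $r=\sqrt{w\log n/d}$. It suffices to prove risk $O(r)$ under
$$16\varepsilon^2+\frac{\log n}n\le r\le\frac wL,\qquad\frac{\log n}d=\frac{r^2}w. \tag{5}$$
Put $\eta=\sqrt r$, so that $\eta\ge4\varepsilon$ and $\eta\ge n^{-1/2}$.

Fix a small constant $w_0\le\kappa/16$. We use scales $\ell_q=16^q\ell_0$ for $0\le q\le J+1$, chosen as follows.

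- **Fine windows**, $w\le256L\eta$. Take $\ell_0=w$ and $J=0$.
- **Short windows**, $256L\eta<w\le w_0$. Take $\ell_0\in(L\eta,16L\eta]$ with $w/\ell_0$ a power of $16$, and let $\ell_J=w$.
- **Long windows**, $w>w_0$. Choose $\ell_0$ in the same way, and let $\ell_{J+1}=w/16$.

Let $I$ be the last window. In the first two cases we also use the union $I^+$ of the last $16$ windows, which exists because $16w\le\kappa\le\varepsilon T$.

On either interval, (3), (5) and Bernstein's inequality give, with high probability,
$$\|Y-g\|\le Cnr,\qquad |Y(i,R)-g(i,R)|\le C\Big(\frac r{\sqrt\ell}+\frac{r^2}{w\ell}\Big). \tag{6}$$
The second bound applies to a set $R$ of at least $c\ell n$ nodes chosen without using the edges between $i$ and $R$. It holds simultaneously for all $O(n\log n)$ pairs $(i,R)$ used below.

Split the nodes into five nearly equal parts $V_1,\dots,V_5$. The *targets* are the nodes outside $V_1\cup V_2$.

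### C.2 The Decision Rule

For a target with path $x$, we will construct statistics $D_q(a,b)$, $a\ne b$, satisfying
$$\Big|D_q(a,b)-\int f_{qab}(s)\big(1+\mathbf 1\{x(s)=b\}-\mathbf 1\{x(s)=a\}\big)\,ds\Big|\le\sigma_q, \tag{7}$$
where
$$\mathbf 1_{(0,\ell_q]}\le f_{qab}\le\mathbf 1_{(0,2\ell_q]},\qquad \ell_0/100\ge\sigma_0\ge\sigma_1\ge\cdots .$$
The tolerances $\sigma_q$ are known, but the functions $f_{qab}$ need not be. Put $D_q(a)=\max_{b\ne a}D_q(a,b)$ and apply this rule.

1. If no state $a$ has $D_1(a)\le5\ell_0$, return a minimizer of $D_0(\cdot)$. Otherwise fix such an $a$.
2. Let $q\le J$ be the first index with $D_q(a)>6\sigma_q$. If there is none, return $a$.
3. If $q=0$ or $D_{q+1}(a)\le8\sigma_{q-1}$, return a maximizer of $D_{q+1}(a,\cdot)$. Otherwise return $a$.

Let $h_1,h_2$ be the ages of the two most recent jumps of $x$, with value $\infty$ for a missing jump. Extend $x$ as a constant beyond the interval used. Call $x$ *regular* if

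- (i) $h_2\ge2\ell_1$;
- (ii) $h_1>4\sigma_J$;
- (iii) for each $q<J$ with $h_2<2\ell_{q+2}$, we have $\min(h_1,h_2-h_1)>9\sigma_q$.

**Lemma 1.** *Under (7), the rule returns the current state of every regular path. A path is irregular with probability at most $C(\ell_0^2+\sigma_J+\sum_{q<J}\ell_q\sigma_q)$.*

*Proof.* The probability bound is a union bound over the positions of one or two jumps.

Let $M_a(s)$ be the measure of the ages up to $s$ at which $x\ne a$. By (7),
$$M_a(\ell_q)-\sigma_q\le D_q(a)\le2M_a(2\ell_q)+\sigma_q.$$
If $h_1<2\ell_0$, the previous state has $D_1\le5\ell_0$ by (i). So if step 1 returns an answer, then $h_1\ge2\ell_0$. The current state then has $D_0\le\sigma_0$ and all others have $D_0\ge\ell_0-\sigma_0$, so the answer is correct.

Otherwise $M_a(16\ell_0)\le6\ell_0$, and (i) leaves two cases.

*Case 1: $a$ is the previous state and $h_1\le6\ell_0$.* Let $q^*\le J$ be the largest index with $h_2\ge2\ell_{q^*+1}$. By (ii) or (iii), $h_1>4\sigma_{q^*}$. For all $q\le q^*+1$,
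$$2\min(h_1,\ell_0)-\sigma_q\le D_q(a)\le2h_1+\sigma_q.$$
Thus step 2 finds an index $q\le q^*$, and $h_1>2.5\sigma_q$. If $q\ge1$, the absence of a detection at $q-1$ gives $2h_1\le7\sigma_{q-1}$, so $D_{q+1}(a)\le8\sigma_{q-1}$. Step 3 therefore returns the maximizer. At scale $q+1$, the integral in (7) is $2h_1$ when $b$ is the current state and $h_1$ otherwise. Since $h_1>2\sigma_{q+1}$, the maximizer is correct.

*Case 2: $a$ is the current state and $h_1\ge10\ell_0$.* A detection at $q$ forces $h_1<2\ell_q$, so $q\ge1$. Either $h_2\ge2\ell_{q+1}$, or (iii) applies at $q-1$. In both cases
$$M_a(\ell_{q+1})\ge\min(h_2-h_1,14\ell_q)>9\sigma_{q-1}.$$
Hence $D_{q+1}(a)>8\sigma_{q-1}$, and the rule returns $a$. ∎

### C.3 Estimating the Path Metric

In C.3 and C.4 the windows are short or long. Lemmas 2 and 3 apply on $I$, and also on $I^+$ when windows are short. These intervals have length at most $1/\kappa$.

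Each constant path has probability at least $c$, and each one-jump path has probability at least $c\varepsilon$. The *type* of a one-jump path is the pair (old state, new state). By Chernoff bounds, the following hold with high probability.

- Each of $V_1,V_2$ contains at least $cn$ nodes following each constant path.
- For each type and each age interval of length $\eta$, each of $V_1,V_2$ contains at least $c\eta n$ one-jump nodes of that type jumping in that interval. It suffices to check $O(1/\eta)$ fixed intervals of length $\eta/2$.
- We have $\sum_iN_i\le Cn$ and $\max_iN_i\le C\log n$.

We also use repeatedly that a fixed set of paths of probability $u$ contains at most $C(un+\log n)$ nodes, except with probability $n^{-10}$.

**Lemma 2.** *From the counts on $V_1\times(V_1\cup V_2)$ one can compute points $\psi_i$, $i\in V_2$, such that with high probability $\hat\rho(i,j)=\frac12\|\psi_i-\psi_j\|^2$ satisfies*
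$$\Big|\sqrt{\hat\rho(i,j)}-\sqrt{\rho(x_i,x_j)}\Big|\le C_1(1+N_i+N_j)\sqrt\eta\qquad\text{for all }i,j\in V_2.$$

*Proof.* Let $m=\#V_1$, and define
$$\Phi v=m^{-1/2}(\langle x_j,v\rangle)_{j\in V_1},\qquad G=\Phi\Phi^*,\qquad \hat G=Y_{V_1V_1}/m.$$
By (6), $\|\hat G-G\|\le\delta:=Cr$. Let $P$ project onto the eigenvectors of $\hat G$ with eigenvalue above $2\delta$. Put $Q=(\hat G+2\delta)^{-1/2}P$ and $U=Q\Phi$. Since $\hat G+2\delta\succeq G+\delta$, we have $\|Q\|\le\delta^{-1/2}$ and $\|U\|\le1$.

*Distortion.* The inequality $\lambda^2/(\lambda+2\delta)\ge\lambda-2\delta$ for $\lambda>2\delta$ gives
$$\|Q\hat Gu\|^2\ge u^\top(\hat G-2\delta)u\ge\|\Phi^*u\|^2-3\delta\|u\|^2.$$
Therefore $\|U\Phi^*u\|=\|QGu\|\ge\|\Phi^*u\|-3\sqrt\delta\|u\|$. It follows that
$$\|v\|\ge\|Uv\|\ge\|v\|-3\beta(v),\qquad \beta(v):=\inf_u\big(\|v-\Phi^*u\|+\sqrt\delta\|u\|\big). \tag{8}$$
Note that $\beta$ is a norm.

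If $N(y)\le1$, at least $c\eta n$ nodes of $V_1$ lie within $\rho$-distance $\eta$ of $y$. Their average is $\Phi^*u$ for some $u$ with $\|u\|^2\le C/\eta$. Thus $\beta(y)\le C\sqrt\eta$. A path with $N\ge1$ jumps is a sum of $N$ one-jump paths minus $N-1$ constant paths. Hence $\beta(x)\le C(1+N(x))\sqrt\eta$ for every path $x$.

*Rank.* Divide the interval into at most $C/\eta$ cells of length at most $\eta$. Each $x_j$ is within squared distance $2\eta N_j$ of a function constant on the cells. So $\Phi$ is the sum of an operator of rank at most $C/\eta$ and an operator of squared Frobenius norm at most $C\eta$. Thus $G$ has at most $C/\eta+C\eta/\delta\le C/\eta$ eigenvalues above $\delta$. By Weyl's inequality, $\operatorname{tr}P\le C/\eta$.

*Noise.* Let $\Pi$ set to zero the coordinates $j$ with $P_{jj}>w^2/(r^2m)$. There are at most $Cmr^2/(\eta w^2)$ of them, so
$$\|\Phi x_i-\Pi\Phi x_i\|^2\le Cr^2/\eta=C\eta^3.$$
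Put $a_i=m^{-1/2}(Y_{ij})_{j\in V_1}$, and condition on the paths and on $\hat G$. By (3), the vector $P\Pi(a_i-\Phi x_i)$ is a sum of independent centered vectors of norm at most $Cw/(dr)$. Their total second moment is at most $Cw/(d\eta)$. Bernstein's inequality bounds its norm by $C(\eta^{3/2}+r)\le C\eta^{3/2}$.

Hence $\psi_i=Q\Pi a_i$ satisfies $\|\psi_i-Ux_i\|\le C\sqrt\eta$. Apply (8) to $v=x_i-x_j$. ∎

A *$\zeta$-blip* is a path with exactly two jumps, at most $2\zeta$ apart, and the same state on both sides of them. Such paths lie within $2\zeta$ of a constant path and have total probability at most $C\zeta$. Put $\omega_m=m^4\kappa^{-m}/(m-2)!$ for $m\geq2$. This sequence is summable against every polynomial in $m$.

**Lemma 3.** *Fix a path $y$ and $\zeta\ge\varepsilon$. For $m\ge2$,*
$$\mathbb P\big(N(x)=m,\ \rho(x,y)\le\zeta,\ x\text{ is not a }\zeta\text{-blip}\big)\le C(1+N(y))^2\zeta^2\omega_m.$$
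*For $m=1$, the probability is at most $C(1+N(y))\zeta$.*

*Proof.* Mark the jumps of $y$ and the two ends of the interval. Group the jumps of $x$ by linking consecutive jumps at most $2\zeta$ apart. Call a group *free* if all its jumps are more than $2\zeta$ from every mark.

The path $y$ is constant on the $2\zeta$-neighborhood of a free group, and $x$ is constant on each of the two flanks of length $2\zeta$. Since $\rho(x,y)\le\zeta$, the paths agree on both flanks. A free group therefore has at least two jumps, and if it is the only group and has exactly two, then $x$ is a blip. This also settles $m=1$.

Call a jump *tied* unless it is the first of a free group. A tied jump is within $2m\zeta$ of a mark or within $2\zeta$ of the preceding jump. If $m\ge2$ and $x$ is not a blip, at least two jumps are tied.

There are at most $m^2$ choices for the indices of two tied jumps, and at most $(\kappa\varepsilon)^{-(m-2)}/(m-2)!$ choices for the positions of the others. The two tied jumps, placed in order, each have at most $Cm(1+N(y))\zeta/\varepsilon$ possible positions. Each resulting set of positions has probability at most $\varepsilon^m$. ∎

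### C.4 Finding the Reference Groups

**Lemma 4.** *With high probability, the following subsets of $V_2$ can be computed from the embeddings, up to one permutation of the states.*

*(a) Sets $R_a$ of size at least $cn$, on which the average of $\rho(x_j,\mathbf a)$ is at most $Cr$. For short windows this holds on $I^+$.*

*(b) For $a\ne b$ and each scale $\ell\le w/16$, sets $R_{ab\ell}$ of size at least $c\ell n$. Each member $j$ has an associated one-jump path $y_j$ on $I$, of type $(a,b)$ and with jump age $s_j\in[\ell,2\ell]$. The average of $\rho(x_j,y_j)$ is at most $Cr/\sqrt\ell$.*

*For long windows, two families are computed in (b). One satisfies the claim, and the other satisfies it with age measured from the start of $I$.*

*Proof.* **Step 1: counting neighbors.** Define the ball of $i$ to be $\{j\in V_2:\hat\rho(i,j)\le(1+3C_1)^2\eta\}$. For a small constant $c_1$, call $i$ *dense* if its ball has at least $c_1n$ nodes, and *heavy* if it has at least $c_1\eta n$. By Lemma 2 and the counts preceding it, constant nodes are dense and nodes with at most one jump are heavy.

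Two nodes with $m\geq1$ jumps in the same ball are within $\rho$-distance $\zeta_m=Cm^2\eta$. Apply Lemma 3 conditionally on the path of one of them, take a union bound over that node, and sum over $2\le m\le C\log n$. Apart from $\zeta_2$-blips, every ball then has at most
$$C(\eta^2n+\log^2n)<c_1\eta n$$
nodes with two or more jumps. Likewise, it has at most $C\eta n$ blips and one-jump nodes.

So the ball of a dense node contains a constant node. The ball of a heavy node contains a blip or a node with at most one jump. A blip is itself within $\hat\rho$-distance $C\eta$ of a constant node.

Every heavy node $j$ is therefore within $\hat\rho$-distance $C\eta$ of a node with at most one jump. Call that node's path the *proxy* $y_j$. Choose a constant proxy when $j$ is dense, and otherwise choose $y_j=x_j$ when $N_j\le1$. Proxies are used only in the analysis. Since $\sqrt{\hat\rho}$ obeys the triangle inequality, Lemma 2 gives, for heavy $i,j$,
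$$\rho(x_j,y_j)\le CN_j^2\eta,\qquad\Big|\sqrt{\hat\rho(i,j)}-\sqrt{\rho(y_i,y_j)}\Big|\le C\sqrt\eta\le\frac{\sqrt{\ell_0}}{100}. \tag{9}$$
Here we take $L$ large. For $N_j=0$, the first bound holds because distinct constant paths are at distance at least $w>256L\eta$. From now on we enlarge the constant in $\zeta_m$ as needed.

**Step 2: atoms.** By (9), the dense nodes form $K$ groups of $\hat\rho$-diameter at most $C\eta$, at mutual distance at least $w/2$. Call them $R_a$, and choose $o_a\in R_a$. The group $R_a$ contains all nodes of $V_2$ with path $\mathbf a$.

A member with $m\geq1$ jumps lies within $\zeta_m$ of $\mathbf a$. Such paths have probability at most $C\eta$ for $m\le2$, and at most $C\zeta_m^2\omega_m$ for $m\ge3$. Summing over $m\le C\log n$, we find that $R_a$ has at most $C\eta n$ nonconstant members and that
$$\sum_{j\in R_a}\rho(x_j,\mathbf a)\le C(n\eta^2+\eta\log^4n)\le Cnr.$$
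For short windows, perform Steps 1 and 2 on $I^+$ as well. Match its groups to those of $I$ by largest overlap, and use the groups from $I^+$ in (a).

**Step 3: arcs.** Work on $I$. Form a graph on the heavy nodes $j$ with $\hat\rho(j,o_a)\ge\ell_0$ for every $a$. Join two of them when $\hat\rho\le\ell_0/2$.

By (9), the proxy of a vertex jumps at least $0.98\ell_0$ from both ends of $I$. Proxies of different types are thus at distance at least $0.98\ell_0$, and their vertices are not adjacent. Every one-jump node with jump age in $[1.03\ell_0,w-1.03\ell_0]$ is a vertex. For each type, these ages meet every subinterval of length $\eta$. Hence the connected components, which we call *arcs*, correspond exactly to the $K(K-1)$ types.

Each arc has at least $cwn$ vertices. Its two states are the $a$ for which some vertex has $\hat\rho(j,o_a)\le w/2$.

**Step 4: orientation.** It remains to decide which state of each arc is the old one.

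For short windows, at most $Cw^2n$ nodes jump twice or more in $I^+$. If $w_0$ is small, most vertices of each arc therefore have exactly one jump in $I^+$, located in $I$. On $I^+$, such a node is within $w$ of the constant path in its old state and at least $15w$ from that in its new state. A majority vote using the embedding of $I^+$ orients the arc correctly.

For long windows, choose in each arc a vertex whose $\hat\rho$-distances to the two corresponding nodes $o_a$ lie in $[0.49w,0.51w]$. Such a vertex exists by (9), since $\ell_0\le w/256$. Chosen vertices from different arcs are at distance below $0.6w$ if the types share their old state or their new state. Otherwise they are at distance above $0.9w$. We can thus tell whether a state common to two arcs plays the same role in both. Orienting one arc determines all the others. The two choices give the true orientation and its reversal.

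**Step 5: clock groups.** Let $R_{ab\ell}$ consist of the vertices in the arc of type $(a,b)$ with $\hat\rho(j,o_a)\in[1.2\ell,1.8\ell]$. By (9), their proxies jump at ages in $[\ell,2\ell]$. The set includes all one-jump nodes of this type in $V_2$ with jump age in $[1.4\ell,1.6\ell]$. Its size is therefore at least $c\ell n$.

Members with one jump are their own proxies. A member with $m\ge2$ jumps is within $\zeta_m$ of one of $C\ell/\eta$ fixed one-jump paths with jump age in $[\ell,2\ell]$. It is not a $\zeta_2$-blip, because $\ell\ge L\eta>3\zeta_2$. By Lemma 3, such paths have probability at most $C(\ell/\eta)\zeta_m^2\omega_m$. Hence
$$\sum_{j\in R_{ab\ell}}\rho(x_j,y_j)\le C(n\ell\eta^2+\eta\log^4n)\le Cnr\sqrt\ell,$$
where the last step uses $n\eta\sqrt\ell\ge n^{1/4}$. All the path-probability bounds used here also hold with time reversed. This proves (b) for both families. ∎

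### C.5 Error Bound

**References for fine windows.** Let $\Theta$ be the membership matrix of $V_2$ at time $T$. With high probability, at most $Cwn$ nodes jump in $I^+$. On $I$, the matrix $g_{V_2V_2}-w\Theta\Theta^\top$ is supported on their rows and columns and has entries of size at most $w$. By (6),
$$\|Y_{V_2V_2}-w\Theta\Theta^\top\|\le Cn(r+w^{3/2}).$$

We use the bound of Lei and Rinaldo (2015), in the form of Keriven and Vaiter (2020, Lemma 1). If all $K$ clusters have size of order $n$, spectral clustering of a symmetric matrix $M$, with constant-factor approximate $K$-means, misclassifies a fraction at most $C\|M-w\Theta\Theta^\top\|^2/(nw)^2$.

Here that fraction is at most $C(r^2/w^2+w)$, which is small by (5). The resulting clusters $R_a$ have size at least $cn$. On $I^+$, their average distance to $\mathbf a$ is at most $C(r+w^2)$.

**The statistics.** At scales $\ell_q\in\{w,16w\}$, use the counts on $I$ or $I^+$ respectively, and set
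$$D_q(a,b)=\ell_q+Y(i,R_b)-Y(i,R_a).$$
By (6), inequality (7) holds with $f_{qab}=\mathbf 1_{(0,\ell_q]}$. We may take $\sigma_q=C_2(r+w^2)$ for fine windows and $\sigma_q=C_2r$ for short windows, with $C_2$ a large constant.

At scales $\ell=\ell_q<w$, use the counts on $I$ and set
$$D_q(a,b)=Y(i,R_{ab\ell})-Y(i,R_a)+w-Y(R_a,R_{ab\ell}).$$
For each proxy $y_j$ in Lemma 4(b),
$$\langle x,y_j\rangle-\langle x,\mathbf a\rangle+w-\langle\mathbf a,y_j\rangle=\int_0^{s_j}\big(1+\mathbf 1\{x=b\}-\mathbf 1\{x=a\}\big).$$
Replacing a path by its proxy changes such an inner product by at most their $\rho$-distance. Lemma 4 and (6), together with $r\le w\sqrt\ell$, give (7) with $\sigma_q=C_2r/\sqrt{\kappa\ell_q}$. Here $f_{qab}(s)$ is the fraction of members with $s_j\ge s$.

In every case the tolerances are nonincreasing, and $\sigma_0\le\ell_0/100$ when $L$ is large and $r$ is small. Moreover,
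$$\ell_0^2=O(r),\qquad\sigma_J=O(r),\qquad\sum_{q<J}\ell_q\sigma_q\le Cr\sum_{q<J}\sqrt{\ell_q}=O(r).$$
By Lemma 1, the expected fraction of misclassified targets is $O(r)$. For long windows, the two families estimate the two ends of $I$ with this accuracy.

**Labeling all nodes.** Repeat the procedure with $V_3,V_4$ in place of $V_1,V_2$. Match the labels of the two runs, and their candidates if there are two, by agreement on $V_5$. Clusters have linear size, and for long windows the two ends are separated. By Markov's inequality, the matching fails with probability $O(r)$.

For long windows with $T\ge2W$, select the final end as in Appendix A. The long-window argument also applies to the union of two windows, since it only requires a length of order one. Every step takes polynomial time, and the total risk is $O(r)$. Optimality follows from Proposition 1. ∎

## Appendix D: Proof of Proposition 3

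The condition is $d/(1+w)\to\infty$. If it fails, then $d\min(1,1/w)$ is bounded along a subsequence. Proposition 1 with $h=\kappa/2$ bounds the risk away from zero there.

Now suppose that it holds. Either hypothesis gives $w=o(n)$. If $w<\kappa/4$, merge windows so that $w\in[\kappa/4,\kappa/2]$; two such windows fit in the horizon. By Appendix A, it suffices to recover the unordered pair of end labelings of one interval $I$ whose length satisfies
$$w\ge\kappa/4,\qquad w/d\to0,\qquad w/n\to0.$$

Fix a small $\gamma>0$. The statements below hold with probability tending to one. Constants in $O(\cdot)$ may depend on $\gamma$, but $c,C$ do not. Write $x[t]$ for the state of a path at step $t$, and $\mathbb E_n$ for the average over nodes.

Call a labeling $\lambda$ *admissible* if all its classes have at least $\kappa n/4$ nodes and, for each $k$, there are $\mu\in\mathbb R$ and $v\in\mathbb R^n$ with
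$$\sum_jv_j=0,\qquad\|v\|_\infty\le\gamma^{-4},\qquad\frac1n\sum_i\Big|\mathbf 1\{\lambda_i=k\}-\mu-\frac{(Yv)_i}n\Big|\le\gamma.$$
We show that the admissible labelings trace out the curve $t\mapsto z(t)$, and then locate its ends.

### D.1 Uniform Estimates

Apply the scalar Bernstein inequality with (3), and take a union bound over the $4^n$ pairs of sign vectors. This gives
$$\sup_{\|v\|_\infty\le1}n^{-2}\|(Y-g)v\|_1\le C\big(\sqrt{w/d}+1/d\big)=o(1). \tag{10}$$

Let $\xi=x-\mathbb Ex$, so that $\|\xi\|^2\le2w$. All entries of $H$ are at least $\kappa\varepsilon$, so any two rows of $H^m$ are within $(1-\kappa\varepsilon)^m$ in total variation. Summing covariances gives
$$\mathbb E\langle f,\xi\rangle^2\le C\|f\|^2\qquad\text{for all }f. \tag{11}$$

For fixed $B$, let $\mathcal F_B$ be the class of maps $F=(\mu_k+\langle f_k,\xi\rangle)_{k\le K}$ with $|\mu_k|,\|f_k\|\le B$. Maurer's (2016) inequality states that, for $1$-Lipschitz functions $\chi_i$ on $\mathbb R^K$ and independent uniform signs $\varsigma$,
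$$\mathbb E\sup_F\sum_i\varsigma_i\chi_i(F(x_i))\le\sqrt2\,\mathbb E\sup_F\sum_{i,k}\varsigma_{ik}F_k(x_i).$$
For $\mathcal F_B$, the right side is $O(\sqrt{nw})$. Suppose that $\chi(u,x)$ is $O(1)$-Lipschitz in $u$ and that $\chi(0,x)$ is bounded. Symmetrization then gives
$$\sup_{F\in\mathcal F_B}\big|(\mathbb E_n-\mathbb E)\chi(F(x),x)\big|=o(1). \tag{12}$$
For uniformly bounded $\chi$, the bounded-differences inequality makes (12) simultaneous over any fixed list of $O(n)$ functions. Taking $\chi(u,x)=|u_1|$ and using (11), we also obtain
$$\mathbb E_n|\langle f,\xi\rangle|\le C\|f\|\qquad\text{for all }f. \tag{13}$$

If $\sum_jv_j=0$, then $(gv)_i/n=\langle f_v,x_i\rangle$, where $f_v=n^{-1}\sum_jv_j\xi_j$. Since $\|f_v\|^2=n^{-1}\sum_jv_j\langle f_v,\xi_j\rangle$, inequality (13) gives
$$\|f_v\|\le C\|v\|_\infty. \tag{14}$$

### D.2 Every True Labeling Is Admissible

Divide $I$ into blocks of length between $\gamma/10$ and $\gamma/5$. By Hoeffding's inequality, in every block at most $\gamma n/4$ nodes jump. Together with (2), it also shows that all classes have at least $\kappa n/4$ nodes at all times.

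Fix a block and states $a\ne b$. Let $B_0$ be the event that a path equals $b$ throughout the block. Let $B_1$ be the event that it has exactly two jumps in the block: from $b$ to $a$ in the first third, and back in the last third. Then $\mathbb P(B_0)\ge c$ and $\mathbb P(B_1)\ge c\gamma^2$.

By the Markov property, the path outside the block has the same law given either event. Hence a multiple $\phi$ of $\mathbf 1_{B_1}/\mathbb P(B_1)-\mathbf 1_{B_0}/\mathbb P(B_0)$, with $|\phi|\le C\gamma^{-3}$, satisfies
$$f_{ab}:=\mathbb E[\phi\xi]=\beta(\cdot)(e_a-e_b),$$
where $\beta$ is a probability density supported on the block. The quantity
$$\frac1K+\frac1K\sum_{b\ne a}\langle f_{ab},x\rangle \tag{15}$$
lies in $[-1,1]$. If $x$ is constant on the block, it equals $\mathbf 1\{x[t]=a\}$ for every $t$ in the block.

Take $v_j=\phi(x_j)-\mathbb E_n\phi$ and $Z=\phi\xi-f_{ab}$. Then
$$f_v-f_{ab}=\mathbb E_nZ-(\mathbb E_n\phi)(\mathbb E_n\xi).$$
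The last term is $o(1)$ uniformly over blocks, because $\mathbb E\|\mathbb E_n\xi\|^2\le2w/n$.

We have $\|Z\|^2=O(w)$. For an independent copy $Z'$, (11) gives $\mathbb E\langle Z,Z'\rangle^2=O(w)$. Expanding the square shows that $\|\mathbb E_nZ\|^2$ has mean $O(w/n)$ and variance $O(w^2/n^3+w/n^2)=O(w/n^2)$. Since $w=o(n)$, Chebyshev's inequality and a union bound over the $O(w)$ blocks give $\|f_v-f_{ab}\|=o(1)$ uniformly.

Combine these vectors $v$ as in (15). For small $\gamma$, the result has entries of size at most $\gamma^{-4}$. By (10) and (13), its average error is at most $\gamma/2+o(1)$. Thus $z(t)$ is admissible for every $t\in I$.

### D.3 Every Admissible Labeling Is Nearly True

Put $h=\gamma^{1/4}$. Fix a grid $t_0<\dots<t_M$ from the first step of $I$ to the last, with gaps of length between $h$ and $2h$. In this subsection, norms on $\mathbb R^K$ are maximum norms, and $\operatorname{dist}(u)=\min_k\|u-e_k\|$.

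**Lemma 5.** *Let $F(x)=\sum_{t\in I}F_t(x[t])$ take values in $\mathbb R^K$ and satisfy $\mathbb E\operatorname{dist}(F)\le2K\gamma$. There are a grid time $t$ and a map $\pi:[K]\to[K]$ such that*
$$\mathbb E\min\big(1,\|F-e_{\pi(x[t])}\|\big)\le Ch.$$

*Proof.* Given $x[t]=1$, the partial sums $F_{\le t}$ and $F_{>t}$ are independent. Take independent copies $u,u'$ of the first and $v,v'$ of the second. By (2) and Markov's inequality, with probability at least $1-C\gamma$ the sums $u+v$, $u'+v$, $u+v'$, $u'+v'$ are within $1/16$ of basis vectors $e_{k_1},e_{k_2},e_{k_3},e_{k_4}$ respectively.

On this event, the integer vector $e_{k_1}+e_{k_4}-e_{k_2}-e_{k_3}$ has norm at most $1/4$, so it vanishes. Then $k_1\in\{k_2,k_3\}$, which gives $\|u-u'\|\le1/8$ or $\|v-v'\|\le1/8$. By independence,
$$\mathbb P(\|u-u'\|>1/8)\;\mathbb P(\|v-v'\|>1/8)\le C\gamma.$$
Thus, given $x[t]=1$, at least one partial sum is *rigid*: it lies within $1/8$ of a fixed vector except with probability $Ch^2$.

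The past is rigid at $t_0$, and the future is rigid at $t_M$. So for some $q$, the past is rigid at $t_q$ and the future is rigid at $t_{q+1}$. Put $t^-=t_{\max(q-1,0)}$ and $t^+=t_{\min(q+2,M)}$.

Fix a state $k$. If $q\ge1$, then by (2) the event $x[t^-]=k$ has probability at least $ch$ given $x[t_q]=1$. Conditioning on it raises the exceptional probability to at most $Ch$. By averaging, this bound persists after fixing a suitable path segment on $[t^-,t_q]$. Given that segment, $F_{\le t_q}-F_{\le t^-}$ is constant, and the law of $F_{\le t^-}$ depends only on $k$.

So, given $x[t^-]=k$, the sum $F_{\le t^-}$ is within $1/8$ of a fixed vector except with probability $Ch$. This is trivial if $q=0$. The same argument applies to $F_{>t^+}$ given $x[t^+]=k$.

Consequently, given $x\equiv k$ on $[t^-,t^+]$, the vector $F$ is within $1/4$ of a fixed vector $m_k$ except with probability $Ch$. At most one basis vector is within $5/16$ of $m_k$. Call it $e_{\pi(k)}$, choosing arbitrarily if there is none. A jump in $[t^-,t^+]$ has probability at most $6h$, and $\operatorname{dist}(F)>1/16$ has probability at most $C\gamma$. Outside an event of probability $Ch$, we therefore have $\|F-e_{\pi(x[t_q])}\|=\operatorname{dist}(F)$. ∎

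Let $\lambda$ be admissible. By (10), there is a map $F=(\mu_k+\langle f_k,\xi\rangle)_k$ with
$$\frac1n\sum_i\|F(x_i)-e_{\lambda_i}\|\le K\gamma+o(1).$$
By (14) the norms $\|f_k\|$ are bounded, and then by (13) so are the $|\mu_k|$. Thus $F\in\mathcal F_B$ for some $B=B(\gamma)$, and (12) gives $\mathbb E\operatorname{dist}(F)\le2K\gamma$.

Apply Lemma 5, and transfer its conclusion back to the sample using (12) for the $O(w)$ choices of $(t,\pi)$. It follows that $\lambda_i=\pi(z_i(t))$ for all but $Chn$ nodes. Every class of $\lambda$ has at least $\kappa n/4$ nodes, so for small $\gamma$ the map $\pi$ is a permutation. Hence every admissible $\lambda$ satisfies
$$E(\lambda,z(t))\le C\gamma^{1/4}\qquad\text{for some }t\in I. \tag{16}$$

### D.4 Locating the Ends

Let $\theta(t)$ be the expected number of jumps up to step $t$. Its increments lie in $[\kappa\varepsilon,\varepsilon]$. With $u=|\theta(t)-\theta(t')|$, we have, uniformly over $t,t'\in I$,
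$$E(z(t),z(t'))\ge c\min(1,u)-o(1),\qquad|E(z(t),z(t'))-u|\le Cu^2+o(1). \tag{17}$$
For the population frequencies, the first bound follows from (2). The second holds because the expected number of pairs of jumps between $t$ and $t'$ is at most $Cu^2$, and the identity permutation is optimal for small $u$. Hoeffding's inequality transfers both bounds to the sample on a grid of polynomial size and vanishing mesh. Only $o(n)$ nodes jump between adjacent grid times, which gives uniformity.

Put $\nu=\gamma^{1/8}$, so that the error in (16) is $C\nu^2$. Call an admissible $\lambda$ *interior* if there are admissible $\lambda',\lambda''$ with
$$E(\lambda,\lambda')\le1.1\nu,\qquad E(\lambda,\lambda'')\le1.1\nu,\qquad E(\lambda',\lambda'')\ge1.8\nu.$$
We now use (16), (17) and the triangle inequality for $E$, with $\gamma$ small.

Suppose that the time $t$ in (16) is at $\theta$-distance at least $\nu$ from both ends of $I$. Then $\lambda$ is interior, as witnessed by the true labelings at $\theta$-distance $\nu+o(1)$ on either side of $t$.

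Conversely, an admissible labeling within $1.1\nu$ of an end labeling corresponds to a time within $\theta$-distance $1.2\nu$ of that end. Any two such labelings are within $1.3\nu$ of each other. So neither end labeling is interior.

The admissible labelings that are not interior thus include both end labelings, and each of them lies within $2\nu$ of an end labeling. Return two of them at maximal distance. Since the ends are separated, these estimate different ends, each with error at most $2\gamma^{1/8}$. Letting $\gamma\to0$ sufficiently slowly gives almost exact recovery. ∎
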